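# Universally exact decentralized state estimation for hybrid systems: Patterns and primes

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask which state machines are estimated exactly by a conjunction of distributed state machines under *every* consistent decomposition of the external signal space. All estimators start from the full state space, and exactness is required on all strings. Let the signal space have $m\ge3$ symbols. If $m$ is composite, or if every state has a predecessor, the answer is the class of "pattern machines", whose symbols are fixed, free, or copies of one another. The alternative is quantitative: for $m=q_1\cdots q_p\neq4$, any other machine is exact for at most a fraction $\sum_k(q_k-1)/(m-1)$ of the decompositions into sensors with $q_1,\ldots,q_p$ values, and this bound is attained. For large $m=q^p$ with $p\ge2$, five fixed decompositions suffice to test all machines. For prime $m$, the characterization fails once states without predecessors are admitted. Accordingly, for finite machines and fixed $m\ge3$, deciding the property is coNP-complete if $m$ is composite and PSPACE-complete if $m$ is prime.

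## I. Introduction

A set-valued estimator can be decentralized by replacing its sensor with several coarser ones, running one estimator per sensor, and intersecting the results. The intersection may contain spurious states even if the sensors jointly determine every symbol, since each estimator may explain the same state by a different past. Sufficient conditions excluding this were obtained for I/S/O machines in [3] and for non-deterministic chains in [2], and were extended by state aggregation in [1]. Bajcinca and Kouhi [1] observe that a chain remains exact however its signal space is decomposed, and remark that this property does not characterize chains. To our knowledge, the machines having it have not been determined. Related work on discrete-event systems, see e.g. [4], [5], takes the observation maps as given.

This article studies such "universally exact" machines. In a chain, the present state fixes all past symbols. We show that exactly two further possibilities exist: a past symbol may be entirely free, or it may repeat another one. This converse holds for arbitrary, in particular hybrid, state spaces, provided that the number $m\ge3$ of symbols is composite or that every state has a predecessor. For $m\neq4$, machines outside this class tolerate few decompositions without redundancy. For instance, if 1024 symbols are encoded by ten binary sensors, then either all encodings are exact or fewer than one percent are. For prime $m$, by contrast, every machine over a binary alphabet can be encoded into a universally exact one. This arithmetic distinction determines the complexity of the verification problem.

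Several tools have classical counterparts. Non-empty patterns are the parameter sets of Graham and Rothschild [6]. Lemma 2 is a form of the known fact that only constants and projections preserve all equivalence relations on three or more elements. The reduction to subsets and permutations in Lemma 3 follows the completeness theory of idempotent operations, see [7], [8], and Theorem 3 is analogous to Zádori's semirigid triples of equivalence relations [9]. We give direct proofs throughout. Only standard complexity facts [10] and one hardness result [11] are imported.

Section II fixes the setting and restates exactness as a closure property. Section III contains the characterization, the counting results, the prime case and the complexity analysis.

## II. Preliminaries

### A. Notation & conventions

The external signal space $W$ is finite, with $m=|W|\ge3$. Strings are written $w=w(1)\ldots w(n)\in W^n$, and $MM'$ is the concatenation of $M\subseteq W^n$ and $M'\subseteq W^{n'}$. The *projection* of $M$ to a set $I$ of positions is $\{w|_I;\ w\in M\}$. Braces around singletons are often omitted.

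Two points of a Cartesian product are *adjacent along* $\{\alpha,\beta\}$ if they differ in exactly one coordinate, where their values are $\alpha$ and $\beta$. A *line in direction $i$* consists of all points that agree with a given point outside coordinate $i$. Lines in $W^I$ are identified with $W$.

### B. State machines & state sets

We consider non-blocking state machines $P=(X,W,\Delta,X)$, where $X$ is any set, $\Delta\subseteq X\times W\times X$, and all states are initial. A state $\xi$ *has a predecessor* if some transition ends in $\xi$. The *history set* $H_n(\xi)\subseteq W^n$ consists of the labels of all paths of length $n$ ending in $\xi$; for $n=0$ it contains just the empty string. By $E(\xi)\subseteq W$ we denote the labels of the transitions leaving $\xi$. The estimated and predicted state sets for $w\in W^n$, $n\ge1$, are

$$\chi(w)=\{\xi;\ w\in H_{n-1}(\xi)E(\xi)\},\qquad \rho(w)=\{\xi;\ w\in H_n(\xi)\}.\tag{1}$$

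These are the sets computed by the recursion (4d)–(4f) of [1].

### C. Decompositions & exactness

A *decomposition* is a tuple $\mathcal A=(\mathcal A_1,\ldots,\mathcal A_p)$ of *sensors* $\mathcal A_k:W\to V_k$. It is always assumed *consistent*, meaning that the joint map $W\to V_1\times\cdots\times V_p$ is injective. Sensors act on strings symbol by symbol. The distributed machine $P_k$ arises by relabeling $P$ with $\mathcal A_k$, so that $\chi_k=\chi\circ\mathcal A_k^{-1}$ and $\rho_k=\rho\circ\mathcal A_k^{-1}$.

*Definition 1:* A decomposition $\mathcal A$ is *exact* for $P$ if, for all $n\ge1$ and $w\in W^n$,

$$\cap_{k=1}^p\chi_k(\mathcal A_k(w))=\chi(w),\qquad \cap_{k=1}^p\rho_k(\mathcal A_k(w))=\rho(w).\tag{2}$$

The machine $P$ is *universally exact* if every decomposition is exact for it.

As in [1, Theorem 1], condition (2) covers all strings, so the scheme must also detect those that contradict the model. Our converse statements depend on this: on accepted strings alone, every one-state machine would be exact. The distinction disappears for machines accepting all strings, which include those constructed in Sections III-D and III-E.

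For $M\subseteq W^n$ put

$$\mathrm{cl}_{\mathcal A}(M):=\cap_{k=1}^p\mathcal A_k^{-1}(\mathcal A_k(M)),\tag{3}$$

and call $M$ *closed* under $\mathcal A$ if $\mathrm{cl}_{\mathcal A}(M)=M$. Intersections of closed sets are closed. So are concatenations, because $\mathrm{cl}_{\mathcal A}(MM')=\mathrm{cl}_{\mathcal A}(M)\,\mathrm{cl}_{\mathcal A}(M')$.

*Lemma 1:* A decomposition is exact for $P$ if and only if all sets $H_n(\xi)$ and $E(\xi)$ are closed under it.

*Proof:* By (1), a state $\xi$ lies in the second intersection in (2) precisely if $w\in\mathrm{cl}_{\mathcal A}(H_n(\xi))$. It lies in the first precisely if $w\in\mathrm{cl}_{\mathcal A}(H_{n-1}(\xi))\,\mathrm{cl}_{\mathcal A}(E(\xi))$. Taking $n=1$ isolates the condition on $E(\xi)$. ∎

## III. Universal exactness

### A. Pattern machines

*Definition 2:* A set $M\subseteq W^n$ is a *pattern* if it is the solution set of a system of equations of the forms

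$$w(i)=\omega\quad\text{and}\quad w(i)=w(j),\tag{4}$$

where $\omega\in W$. A state machine is a *pattern machine* if all its sets $H_n(\xi)$ and $E(\xi)$ are patterns.

Equivalently, a non-empty pattern can be written as

$$M=\{z(y);\ y\in W^I\},\qquad z(y)|_I=y,\tag{5}$$

where $I$ is a set of positions and each symbol of $z(y)$ is a constant or a fixed coordinate of $y$. Hence projections and concatenations of patterns are patterns.

If $\Delta$ is a non-deterministic chain over $W$, every state has one outgoing label and at most one incoming transition. All sets $H_n(\xi)$ and $E(\xi)$ then have at most one element, so chains are pattern machines.

*Example 1:* Let $X=[0,1)\times\{0,1\}$ and $W=\{0,\ldots,m-1\}$. Let $(x,0)$ move to $(x,1)$, and $(x,1)$ to $(mx\bmod 1,0)$, both with the label $\lfloor mx\rfloor$. Then

$$H_{2k}((x,0))=\{\omega_1\omega_1\ldots\omega_k\omega_k;\ \omega_1,\ldots,\omega_k\in W\}.$$

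The other history sets arise by deleting the first symbol, appending a fixed one, or both. Thus $P$ is a pattern machine. However, every symbol labels a transition into $(0,0)$, so no chain in $P$ or in a quotient of $P$ contains two symbols. The algorithms of [1] therefore return only injective sensors for this system. ∎

Patterns are closed under every decomposition. Indeed, if $w(i)=w(j)$ holds on $M$ and $w\in\mathrm{cl}_{\mathcal A}(M)$, then $\mathcal A_k(w(i))=\mathcal A_k(w(j))$ for all $k$, and consistency gives $w(i)=w(j)$. Equations $w(i)=\omega$ are treated in the same way. For the converse we need the following fact.

*Lemma 2:* Let $f:W^I\to W$ satisfy

$$f(y)=f(y')\quad\text{or}\quad\{f(y),f(y')\}=\{\alpha,\beta\}\tag{6}$$

whenever $y,y'$ are adjacent along $\{\alpha,\beta\}$. Then $f$ is a constant or a coordinate function.

*Proof:* Let $g:W\to W$ be the restriction of $f$ to a line. Suppose $g(\alpha)\ne g(\beta)$, so that $g$ swaps or fixes $\alpha$ and $\beta$, and let $\gamma$ be any third symbol. In the case of a swap, (6) would force both $g(\gamma)=g(\alpha)$ and $g(\gamma)=g(\beta)$. So both symbols are fixed, and (6) gives $g(\gamma)\in\{\alpha,\gamma\}\cap\{\beta,\gamma\}$. Thus $f$ is constant or the identity on each line.

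If $f$ is constant on all lines, it is constant. Otherwise it is the identity on a line in some direction $i$. Change another coordinate $j$ from $\alpha$ to $\beta$, and suppose that $f$ has a constant value $\gamma$ on the resulting parallel line. For each $\omega\ne\gamma$, the two points with $i$-th coordinate $\omega$ have different values $\omega$ and $\gamma$. So $f$ is the identity on the line in direction $j$ joining them, and $\omega=\alpha$. This is impossible, as there are $m-1\ge2$ choices of $\omega$. By repeating such changes, $f$ is the identity on all lines in direction $i$. ∎

Let $\pi_{\alpha\beta}$ be the sensor that merges two symbols $\alpha,\beta$ and nothing else. Any two distinct sensors of this kind form a decomposition, which we call *elementary*.

Consider a non-empty $M\subseteq W^{n+1}$ that is closed under all elementary decompositions. Assume that deleting the first symbol of its strings produces a pattern $M'$, parametrized as in (5), and put

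$$F(y):=\{\omega;\ \omega z(y)\in M\}\neq\emptyset.$$

If $F(y)$ contains two symbols $\alpha,\beta$, closedness under $(\pi_{\alpha\gamma},\pi_{\beta\gamma})$ places every third symbol $\gamma$ in it. Hence $F(y)$ is a singleton or $W$.

Next, let $y,y'$ be adjacent along $\{\alpha,\beta\}$, and suppose that

$$\gamma\in F(y),\quad\delta\in F(y'),\quad\gamma\ne\delta,\quad\{\gamma,\delta\}\ne\{\alpha,\beta\}.\tag{7}$$

The sensor $\pi_{\alpha\beta}$ confuses $\delta z(y)$ with $\delta z(y')\in M$, and $\pi_{\gamma\delta}$ confuses it with $\gamma z(y)\in M$. Therefore $\delta\in F(y)$, and so $F(y)=W$.

If $F(y')=W$, then (7) can be met for every $y$ adjacent to $y'$, since $m\ge3$. Consequently, one full set $F(y')$ makes all of them full, and $M=WM'$. Otherwise $F$ is single-valued and (7) never occurs. Lemma 2 then shows that the first symbol is a constant or a copy of a later one. In both cases $M$ is a pattern.

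If every state has a predecessor, deleting the first symbol maps $H_{n+1}(\xi)$ onto $H_n(\xi)$. Induction on $n$, the case $M=E(\xi)$, and Lemma 1 now give our first result.

*Theorem 1:* Every pattern machine is universally exact. Conversely, if every state of $P$ has a predecessor and all elementary decompositions are exact for $P$, then $P$ is a pattern machine.

One may additionally demand exactness of the estimators initialized with the states reachable in exactly $\tau$ steps, for every $\tau$. This is the literal reading of (2a)–(2b) in [1] for windows $[\tau,t]$. All suffix projections of $H_n(\xi)$ must then be closed, and the same induction proves the converse without the predecessor hypothesis. Below we keep Definition 1.

### B. Product decompositions

Let $m=q_1\cdots q_p$ with $p\ge2$ and all $q_k\ge2$, and fix sets $V_k$ with $|V_k|=q_k$. The $m!$ bijections $W\to V_1\times\cdots\times V_p$ are the *product decompositions of shape* $(q_1,\ldots,q_p)$. These are the decompositions without redundancy.

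By (3), a set $M\subseteq W^n$ is closed under a product decomposition precisely if its image has the form $M_1\times\cdots\times M_p$ with $M_k\subseteq V_k^n$. Closedness is therefore preserved by projections, as well as by fixing the symbols at some positions. Closed subsets of $W$, and their images, are called *boxes*. A permutation $g$ of $W$ has a closed graph $\{\omega g(\omega);\ \omega\in W\}$ precisely if it acts by a separate permutation on each $V_k$. We then call $g$ a *symmetry* of the decomposition.

*Definition 3:* A non-empty family $\mathcal F$ of product decompositions is *rigid* if its members have

(i) no common box $S$ with $1<|S|<m$,

(ii) no common symmetry other than the identity.

*Lemma 3:* Let $\mathcal F$ be non-empty and satisfy (i), and let $M\neq\emptyset$ be closed under all its members. Then $M$ projects bijectively onto $W^I$ for some set $I$ of positions. Each symbol of $w\in M$, regarded as a function of $w|_I$, restricts on every line to a constant or a common symmetry. If $\mathcal F$ is rigid, $M$ is a pattern.

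*Proof:* Choose a maximal, possibly empty, set $I$ such that $M$ projects onto $W^I$. For a position $t\notin I$ put $F(y)=\{w(t);\ w\in M,\ w|_I=y\}$. This is a non-empty common box, hence a singleton or $W$.

In the coordinates of any one member of $\mathcal F$, we have $y=(y_1,\ldots,y_p)$ with $y_k\in V_k^I$, and $F(y)=F_1(y_1)\times\cdots\times F_p(y_p)$. If $F(y)=W$ and $|F(y')|=1$, then $F(y_1,y'_2,\ldots,y'_p)$ has $q_1$ elements, which is excluded. By the maximality of $I$, not all sets $F(y)$ equal $W$. So all are singletons, and the projection is bijective.

The restriction $g$ of $F$ to a line has a closed graph. Its level sets are thus common boxes, and by (i) it is a constant or a permutation. In the latter case it is a common symmetry. For positions in $I$ this assertion is immediate. If (ii) holds as well, Lemma 2 yields the form (5). ∎

*Proposition 1:* A non-empty family $\mathcal F$ of product decompositions is rigid if and only if every machine for which all its members are exact is a pattern machine.

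*Proof:* One direction follows from Lemmas 1 and 3. If a box $S$ violates (i), take the one-state machine with loops labeled by $S$. If a symmetry $g$ violates (ii), take the machine with transitions $(\xi_0,\omega,\xi_\omega)$ and $(\xi_\omega,g(\omega),\xi_0)$, $\omega\in W$. Their sets $H_n(\xi)$ and $E(\xi)$ are concatenations of singletons, $W$, $S$ and the graph of $g$, and hence are closed. Neither is a pattern machine. ∎

To count the exact decompositions of a given shape, introduce

$$D:=\sum_{k=1}^p(q_k-1),\qquad\kappa:=\frac{D}{m-1}<1.\tag{8}$$

The ratio $\kappa$ compares the total size of the local signal spaces with that of $W$.

*Lemma 4:* Draw a product decomposition of shape $(q_1,\ldots,q_p)$ uniformly at random.

(a) A given set $S$ with $1<|S|<m$ is a box with probability at most $\kappa$. Equality holds if $|S|=2$.

(b) If $m\ne4$, a given permutation $g$ other than the identity is a symmetry with probability at most $\kappa$.

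*Proof:* (a) Two points form a box precisely if they are adjacent, and each point has $D$ neighbours. Now let $s=|S|\ge3$ and $q=\max_kq_k$, so that $q\le D$. Condition on the images of $s-1$ elements of $S$, and let $T$ be the set of these images. The last image is uniform among the other $m-s+1$ points.

If $T$ lies on a line, the last point must lie on it too, since otherwise a box containing all of them has at least $2(s-1)>s$ points. The probability is thus at most $(q-s+1)/(m-s+1)\le(q-1)/(m-1)\le\kappa$.

If $T$ lies on no line, the smallest box containing $T$ has at least two sides longer than one. Every larger box has at least two more points, so at most one point completes $T$ to a box. A proper box misses at least $m/q$ points, and we may therefore assume $m-s\ge m/q$. The probability is then at most $q/m\le\kappa$.

(b) Let $r=q_1$ be the smallest factor. As $m\ne4$, we have $m\ge3r$ and $D\ge r+1$. The lines in direction 1 form a uniformly random partition of $W$ into blocks of size $r$, and a symmetry permutes these blocks.

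Fix $\alpha$ with $g(\alpha)\ne\alpha$. These two symbols share a block with probability $(r-1)/(m-1)$. Otherwise, given the block $K$ of $\alpha$, the block of $g(\alpha)$ is uniform among $\binom{m-r-1}{r-1}\ge m-r-1$ sets, and it has to equal $g(K)$. The probability in question is hence at most

$$\frac{r-1}{m-1}+\frac{m-r}{m-1}\cdot\frac1{m-r-1}\le\frac{r+1}{m-1}\le\kappa.\qquad∎$$

By Lemma 4, any family containing more than a fraction $\kappa$ of the decompositions of one shape is rigid when $m\neq4$. Apply Proposition 1 to the family of those that are exact for $P$. Together with the equality case in (a), this proves the following alternative.

*Theorem 2:* Let $m=q_1\cdots q_p\ne4$, with $p\ge2$ and all $q_k\ge2$. For every state machine $P$, either $P$ is a pattern machine and all decompositions are exact, or at most a fraction

$$\frac{(q_1-1)+\cdots+(q_p-1)}{q_1\cdots q_p-1}$$

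of the product decompositions of shape $(q_1,\ldots,q_p)$ is exact. The one-state machine with two loops attains this bound.

*Example 2:* The value $m=4$ must be excluded. A permutation $g$ exchanging the four symbols in two pairs is a symmetry of every decomposition of shape $(2,2)$. The associated machine in the proof of Proposition 1 is exact for all of these, although it is not a pattern machine. ∎

Theorem 2 concerns one machine at a time. A rigid family, on the other hand, tests all machines at once, and it can be very small.

*Theorem 3:* Let $m=q^p$ with $p,q\ge2$. Five independent, uniformly random product decompositions of shape $(q,\ldots,q)$ form a rigid family with probability $1-O(m^{-1/2})$, with an absolute implied constant. Hence, for all sufficiently large such $m$, there are five decompositions whose exactness for any machine implies its universal exactness.

*Proof:* Here $D=p(q-1)\ge\log_2m$, and Bernoulli's inequality gives $1+D/2\le\sqrt m$. Let $N_s$ be the number of boxes with $s$ points. The expected number of common boxes of this size is $a_s=N_s^5\big/\binom ms^4$.

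A box is determined by one of its points and by the neighbours of that point which it contains. For $1\le j\le D$ we obtain

$$N_{j+1}\le m\sum_{i\le j}\binom Di\le m\Big(\frac{eD}j\Big)^j,\qquad\binom m{j+1}\ge\frac m{j+1}\Big(\frac{m-1}j\Big)^j.$$

Thus $a_{j+1}\le m(j+1)^4(Cm^{-3/2})^j$ with an absolute constant $C$. These terms sum to $O(m^{-1/2})$.

A proper box with $s>D+1$ points misses at least $m/q\ge\sqrt m$ points. With $h=\lceil D/2\rceil\le\sqrt m$, it follows that $\binom ms\ge\binom mh\ge(m/h)^h\ge m^{D/4}$. There are at most $m2^D$ non-empty boxes, so these sizes contribute at most $m^5(32/m)^D=O(m^{-1})$. Condition (i) therefore fails with probability $O(m^{-1/2})$.

The fixed points of a common symmetry form a common box. If (i) holds, a common symmetry $g$ other than the identity thus has at most one fixed point, and at most $(m+1)/2$ cycles. A bijection transforming $g$ into a prescribed permutation is determined by its value at one point of each cycle, so there are at most $m^{(m+1)/2}$ such bijections. Each decomposition has $(q!)^p\le q^D\le m^{\sqrt m}$ symmetries. Hence the first two decompositions share such a $g$ with probability at most

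$$m^{2\sqrt m+(m+1)/2}/m!=O(m^{-1}).$$

The final assertion follows from Proposition 1 and Theorem 1. ∎

### C. Composite signal spaces

Let $m$ be composite, and let $M\ne\emptyset$ be closed under all decompositions with two sensors. If $m\ne4$, the product decompositions of any shape $(q_1,q_2)$ form a rigid family by Lemma 4, so $M$ is a pattern by Lemma 3.

If $m=4$, the decompositions of shape $(2,2)$ still satisfy (i) by Lemma 4(a). Take $I$ from Lemma 3, and let $z(y)$ be the string in $M$ with $z(y)|_I=y$. Let $y,y'$ be adjacent along $\{\alpha,\beta\}$, and write $W=\{\alpha,\beta,\gamma,\delta\}$. The pairs $\{\alpha,\beta\}$ and $\{\gamma,\delta\}$ are the classes of a sensor in some product decomposition, so every common symmetry permutes them. At each position, the strings $z(y)$ and $z(y')$ therefore agree, or show the pair $\{\alpha,\beta\}$, or show the pair $\{\gamma,\delta\}$.

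Let $w$ follow $z(y')$ at the positions of the third kind, and $z(y)$ elsewhere. Then

$$\pi_{\gamma\delta}(w)=\pi_{\gamma\delta}(z(y)),\qquad\pi_{\alpha\beta}(w)=\pi_{\alpha\beta}(z(y')),$$

and so $w\in M$. Since $w|_I=y$, we get $w=z(y)$, and the third kind does not occur. Thus (6) holds at every position, and $M$ is a pattern by Lemma 2. This removes the predecessor hypothesis.

*Theorem 4:* Let $m$ be composite. A set $M\subseteq W^n$ is closed under all decompositions with two sensors if and only if it is a pattern. In particular, a state machine is universally exact if and only if it is a pattern machine.

The construction in [1, Theorem 1] starts from a partition $W=\cup_j\Omega_j$ and decomposes each block separately. Call a decomposition *adapted* to the partition if every sensor reveals the block of the current symbol. Call the sets $\Omega_{j_1}\cdots\Omega_{j_n}$ *cells*. For an I/S/- machine with $\Omega_j=\mu_j\times Y$, adaptedness means that all estimators know the input.

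*Corollary 1:* Let each $|\Omega_j|$ be composite or equal to one. All adapted decompositions are exact for $P$ if and only if each set $H_n(\xi)$ and $E(\xi)$ coincides, within each cell, with some pattern.

*Proof:* Under an adapted decomposition, cells are closed and (3) acts on each cell separately. This gives sufficiency.

Conversely, let $M$ be a non-empty part of one of these sets within a cell, and let $M_j$ be its projection to the positions belonging to $\Omega_j$. Take two sensors that both report the block, one resolving only $\Omega_j$ and the other resolving only the remaining blocks. Closedness under this pair allows the $\Omega_j$-part of any string in $M$ to be replaced by that of any other. Hence $M$ is the product of the sets $M_j$.

Any decomposition of $\Omega_j$ extends to an adapted one by letting all sensors resolve the other blocks. So $M_j$ is closed under all decompositions of $\Omega_j$. It is therefore a pattern over $\Omega_j$, by Theorem 4 or trivially if $|\Omega_j|=1$. ∎

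### D. Prime signal spaces

Put $\ell=m^2$, and choose $u_0,u_1\in W^\ell$ such that the pairs $(u_0(t),u_1(t))$ run through all of $W\times W$. Let $\phi$ encode binary strings by replacing each digit $i$ with $u_i$.

*Lemma 5:* If $m$ is prime, then for any $K\subseteq\{0,1\}^n$ the set $\phi(K)$ is closed under every decomposition.

*Proof:* Let $w\in\mathrm{cl}_{\mathcal A}(\phi(K))$. Discard all constant sensors, which preserves consistency. For each remaining $k$, choose $b_k\in K$ with $\mathcal A_k(w)=\mathcal A_k(\phi(b_k))$.

Suppose that the strings $b_k$ do not all agree at some position. Let $\mathcal B_i$ be the joint map of the sensors for which $b_k$ has the digit $i$ there. The corresponding block $w'$ of $w$ satisfies $\mathcal B_0(w')=\mathcal B_0(u_0)$ and $\mathcal B_1(w')=\mathcal B_1(u_1)$. By the choice of $u_0$ and $u_1$, the map

$$(\mathcal B_0,\mathcal B_1):W\to\mathcal B_0(W)\times\mathcal B_1(W)$$

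is onto. It is injective by consistency, and both factors have at least two elements. This contradicts primality. Hence all $b_k$ equal one string $b$, and consistency gives $w=\phi(b)$. ∎

Now take any state machine $B=(Z,\{0,1\},\Lambda,Z)$, possibly blocking, with history sets $H^B_k(\zeta)$. We build a machine $P_B$ over $W$ in three steps.

1. Replace each transition $(\zeta,i,\zeta')$ by a path labeled $u_i$ through $\ell-1$ new inner states.
2. Add start-up states $\sigma_1,\ldots,\sigma_{\ell-1}$. Every symbol leads from $\sigma_j$ to $\sigma_{j+1}$ for $j<\ell-1$, and from $\sigma_{\ell-1}$ to every state in $Z$.
3. Add a state $\top$, to which every symbol leads from every state, including $\top$.

A path ending in $Z$ avoids $\top$. It first meets $Z$ after fewer than $\ell$ steps, and from then on exactly every $\ell$ steps. The start-up states supply all possible labels for the initial part. Therefore

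$$H_{k\ell+i}(\zeta)=W^i\phi(H^B_k(\zeta)),\qquad\zeta\in Z,\quad0\le i<\ell.\tag{9}$$

For prime $m$, these sets are closed under every decomposition by Lemma 5. A history set of an inner state is a singleton, or a set (9) followed by a fixed string. The history sets of $\sigma_j$ and $\top$ are full or empty, and $E(\xi)=W$ for all $\xi$. Lemma 1 thus applies.

If $B$ has one state and both loops, then $H_\ell(\zeta)=\{u_0,u_1\}$. This is not a pattern, because its size is not a power of $m$. We have proved the counterpart of Theorem 4.

*Theorem 5:* If $m\ge3$ is prime, then $P_B$ is universally exact for every binary state machine $B$. Consequently, for $m\ge3$, the universally exact machines over $W$ coincide with the pattern machines if and only if $m$ is composite.

### E. Verification complexity

*Theorem 6:* Fix $m\ge3$. Deciding whether a finite state machine over $W$ is universally exact is coNP-complete if $m$ is composite, and PSPACE-complete if $m$ is prime. For machines in which every state has a predecessor, it is coNP-complete for every $m\ge3$.

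*Proof:* *Membership in coNP.* By Theorems 1 and 4, it suffices to certify that $P$ is not a pattern machine. The sets $E(\xi)$ are inspected directly. Let $T_\omega$ be the Boolean transition matrix of $\omega$, and $T=\bigvee_\omega T_\omega$. The projections of the history sets of $\xi$ are exactly the sets

$$R=\{c\in W^j;\ \text{column }\xi\text{ of }T^{g_0}T_{c(1)}T^{g_1}\cdots T_{c(j)}T^{g_j}\text{ is non-zero}\},\tag{10}$$

with integers $g_i\ge0$. There are only $2^{|X|^2}$ Boolean matrices, so we may take $g_i\le2^{|X|^2}$ without changing $R$. By repeated squaring, membership in $R$ is decidable in time polynomial in $|X|$ and $j$. So is the validity on $R$ of an equation (4): try each violating assignment to its positions, and replace the other factors $T_{c(i)}$ by $T$.

A certificate consists of $\xi$, a number $1\le j\le2|\Delta|$, the exponents in binary, and a string $c\in W^j\setminus R$ that satisfies all equations valid on $R$. It shows that $R$, and hence some history set, is not a pattern.

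To see that a certificate exists, take the least $n$ for which some $H_n(\xi)$ is not a pattern. This set is non-empty, and some $w\in W^n\setminus H_n(\xi)$ satisfies all equations valid on it. By minimality,

$$H_n(\xi)=\cup_{(\xi',\omega,\xi)\in\Delta}H_{n-1}(\xi')\,\omega$$

is a union of at most $|\Delta|$ non-empty patterns. For each of them choose a defining equation violated by $w$. Projecting $H_n(\xi)$ and $w$ to the at most $2|\Delta|$ positions involved yields $R$ and $c$.

*coNP-hardness.* Graph $m$-colourability is NP-complete [10]. Let $G$ be a simple graph on $\{1,\ldots,n\}$ with at least two edges, and take two states $\top$ and $\eta$. For each edge $\{i,j\}$ and each $\omega\in W$, add a path of length $n$ from $\top$ to $\eta$ through new inner states. Its steps $i$ and $j$ carry only $\omega$, and its other steps carry all symbols. Finally, let every symbol lead from every state to $\top$.

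Every state has a predecessor, and $E(\xi)=W$ throughout. The history sets of all states other than $\eta$ are concatenations of singletons and copies of $W$. The set $H_n(\eta)$ consists of the improper colourings of $G$.

If $G$ is not $m$-colourable, all history sets of $\eta$ are full, and we have a pattern machine. Otherwise $H_n(\eta)\ne W^n$. This set contains the solution sets of $w(i)=w(j)$ for two different edges, so no non-trivial equation (4) holds on it, and it is not a pattern. By Theorem 1, the machine is universally exact precisely if $G$ is not $m$-colourable.

*Membership in PSPACE.* Up to relabeling and repetition of sensors, a fixed $W$ has finitely many decompositions. For each of them, (3) is recognized by a product of a bounded number of automata. Lemma 1 thus reduces exactness to inclusion tests between non-deterministic automata of polynomial size.

*PSPACE-hardness for prime $m$.* It is PSPACE-complete to decide whether a non-deterministic automaton $B$ over $\{0,1\}$, with all states initial and final, accepts every string [11, Lemma 6]. Let $Z$ be its state set. Add a separate state $\zeta_*$ with both loops, and apply the construction of Section III-D. Then fix $\gamma\in W$ and add a state $\eta$ with the transitions

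$$(\zeta,\gamma,\eta)\ \ (\zeta\in Z),\qquad(\zeta_*,\omega,\eta)\ \ (\omega\ne\gamma),\qquad(\eta,\omega,\top)\ \ (\omega\in W).$$

The earlier history sets are unchanged, all sets $E(\xi)$ equal $W$, and

$$H_{n+1}(\eta)=H_n(\zeta_*)(W\setminus\gamma)\ \cup\ \big(\cup_{\zeta\in Z}H_n(\zeta)\big)\gamma.\tag{11}$$

If $B$ accepts every string, then by (9) this set equals $H_n(\zeta_*)W$, which is closed under every decomposition. If $B$ rejects $b$, choose two symbols $\alpha,\beta$ different from $\gamma$. Then $\phi(b)\alpha$ and $\phi(b)\beta$ are histories of $\eta$, whereas $\phi(b)\gamma$ is not. Hence $(\pi_{\alpha\gamma},\pi_{\beta\gamma})$ is not exact. ∎

## IV. Conclusions

We have examined when decentralized estimation, started from the full state space, is exact on all strings regardless of the signal space decomposition. For $m\ge3$ symbols this singles out the pattern machines, provided that $m$ is composite or that every state has a predecessor. The class contains the non-deterministic chains, as well as hybrid systems for which chain-based algorithms give no reduction. For all other machines and $m\ne4$, the share of exact product decompositions is bounded by the ratio (8), so the guarantee against a blindly chosen decomposition being exact is strongest when the local signal spaces are smallest. Over prime signal spaces, start-up states admit arbitrary encoded dynamics and raise the verification complexity from coNP to PSPACE. Two questions remain open: the least size of a rigid family of a given shape, and a structural description of the machines that are universally exact on their accepted strings only.
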